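# From Unique Users to Linked Accounts Without a Mobility Model: Algorithm and Limits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A few visits usually single out a person's trajectory. This does not by itself link her accounts in two location datasets, since each dataset records only a random part of her visits and of everyone else's. We ask how much data linking requires when nothing is known about how people move.

Users visit arbitrary sets of (location, time) bins, and two domains record each visit independently with probabilities $p_1$ and $p_2$. Suppose that $k$ random visits of a target identify her with probability at least $1/2$, and that every other user misses at least a fraction $\beta$ of her visits. Put $\ell=3+\ln(1/(\beta p_2))$. Knowing only $k$, $\beta$ and $p_2$, we link her accounts with probability $0.99$ once the expected number of her visits recorded by both domains exceeds a constant times
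$$k/\beta+\ell/\beta^2+k\ln\ell .$$
The number of users does not appear. The algorithm takes exponential time, and a nearly linear-time version needs $O(k\ell/\beta^2)$ such visits. The first two terms are necessary for sufficiently small $p_1\le p_2\le\beta$, when $1/k\le\beta\le1/8$. The third cannot be dropped either. For $p_1=1$, small $p_2$, $\beta=1/4$ and $k\ge28$, it is necessary up to a factor $\ln\ln\ell$ for an attacker who holds only the target's account in the first domain.

## 1. INTRODUCTION

Much of the concern about location data comes from the finding that people are unique. In a large phone dataset, four random points identify 95% of users [4]. A real attacker, however, rarely holds complete trajectories. She may have a person's check-ins and an anonymous table of card payments, each of which misses most of what anyone does.

Riederer, Kim, Chaintreau, Korula and Lattanzi [12] stressed that uniqueness studies do not explain how to link such datasets. They modeled two domains as independent sporadic observations of the same visits, assumed that visits are independent Poisson variables, and derived the most likely matching. We keep their observation process and discard the mobility model. Our question is the following: *if $k$ visits make a user unique, how many coincidences between two domains does it take to link her?* A coincidence is a visit that both domains record.

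Three difficulties stand in the way. First, uniqueness cannot be checked directly, because a combination of bins that appears in one account may have been visited by many people. Second, in a large enough crowd, some wrong account can match the target better than her own account does. Third, the combinations that identify her may be arbitrary, so the popularity of individual bins may say nothing.

Our main observation is that a crowd large enough to imitate the target by luck also reveals which combinations of her bins it shares. We learn these combinations from the wrong accounts themselves, and use them to shrink the list of candidates.

Our contributions are as follows.

- **An algorithm for every population.** It needs $O(k/\beta+\ell/\beta^2+k\ln\ell)$ expected coincidences (Theorem 1). For constant $\beta$, this is linear in $k$ up to a doubly logarithmic factor and an additive logarithm, both in $1/p_2$.
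- **Lower bounds for each term.** In the sparse range given in the abstract, the first two terms are needed even if all users are unique and both datasets are available in full (Theorem 2). A different construction shows that no general bound $O(k+\ell)$ holds at constant $\beta$ (Theorem 3).
- **A separation from additive scores.** On a simple population with $k=2$, the matching of [12] links an arbitrarily small fraction of users, while the fast version of our algorithm links nearly all of them (Proposition 1).

The results are theoretical. Our constants are large and we report no experiments.

## 2. RELATED WORK

Uniqueness of mobility traces was measured in [4], and was later estimated to decay slowly with population size [6]. Kondor et al. [9] studied the passage from uniqueness to matching on two large datasets. They found that the expected number of co-occurring records is the main determinant of success, and this is the quantity we bound. Practical linkage systems are developed in [1, 9, 12].

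Guarantees for linking have mostly taken two forms. *Database alignment* assumes that users are drawn independently from a given distribution. Its thresholds compare a measure of information per user with $\log n$, where $n$ is the number of users; see [2], and [13] for a recent treatment of several views. *Sparsity-based attacks* allow an arbitrary database. Narayanan and Shmatikov [11] show that order $\log n$ known attributes suffice under a separation condition, and Datta et al. [3] give conditions under which a weighted variant succeeds. In our setting, the union bound of [11] gives $O(\ln n/\beta^2)$ coincidences. We know of no published guarantee for two sporadic datasets in which $n$ is replaced by the number $k$ that uniqueness studies measure. Of course, $k$ may itself grow with $n$.

One cannot expect to remove $n$ merely by a better union bound. The non-identifying sets of visits form a down-set, and down-sets can have polynomial gaps between their true thresholds and those that union bounds certify [7].

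Our learning step is the exponential mechanism of McSherry and Talwar [10], used as in the private Occam's razor of [8]. That such a mechanism does not overfit is also known [5]. Poissonization, Fano-type inequalities and hybrid arguments are standard. What we add is the hypothesis class, its repeated use to shrink the list of candidates, and the lower-bound constructions.

## 3. RECONCILIATION WITHOUT A MOBILITY MODEL

### 3.1 Problem Formulation

A *population* is a finite family of finite sets of bins. The set $V_v$ contains the bins that user $v$ visits. These sets are arbitrary and unknown. Each visit is recorded in domain 1 with probability $p_1$ and in domain 2 with probability $p_2$, all independently, where $p_1,p_2\in(0,1]$.

Fix a *target* $u$, and write $V=V_u$ and $N=|V|$. The attacker receives the target's set of records $X$ in domain 1. She also receives the record sets $Y_v$ of all users in domain 2, unlabeled and in uniformly random order. She must find the target's account. We write
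$$M=p_1N,\qquad m=p_1p_2N$$
for the expected size of $X$ and the expected number of coincidences. An attacker who holds both datasets in full can solve this problem for each account in turn.

### 3.2 Uniqueness and Assumptions

A subset of $V$ is *identifying* if it is contained in no $V_v$ with $v\ne u$. The target is:

- *$k$-unique*, for $1\le k\le N$, if at least half of the $k$-subsets of $V$ are identifying;
- *$\beta$-separated*, for $0<\beta\le1$, if $|V\setminus V_v|\ge\beta N$ for every $v\ne u$.

A random $k$-subset meets $V\setminus V_v$ with probability at most $k|V\setminus V_v|/N$. Every $k$-unique user is therefore $1/(2k)$-separated, so uniqueness alone already yields a guarantee. Other users need not be unique. Throughout,
$$\ell=3+\ln\frac1{\beta p_2}.$$

Our notion of uniqueness concerns the underlying visits. Uniqueness of the records would not suffice, as observed in [12]: users with identical visits can have distinct records and still be impossible to link.

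*Scope of the model:* Bins must be fine enough that a user visits each at most once. The rate $p_2$ is known and is the same for all users and bins. We do not treat errors in recorded locations or times.

## 4. ALGORITHM AND ANALYSIS

The algorithm first reduces the population to a list whose size does not depend on $n$. It then repeatedly shrinks a list of $L$ accounts to one of $L^{3/4}$ accounts. Once the list is short, it counts coincidences.

### 4.1 Algorithm

We begin by splitting each account into independent pieces. A *sample of rate $\lambda$* from user $v$ is a multiset in which the bins of $V_v$ have independent Poisson($\lambda$) multiplicities.

LEMMA 1. *Given $Y_v$ and rates $\lambda_1,\dots,\lambda_s$ with sum at most $p_2$, one can generate independent samples of these rates from $v$.*

PROOF. Replace each record by $c\ge1$ copies with probability $e^{-p_2}p_2^{c-1}/c!$, and delete it otherwise. These probabilities sum to $(1-e^{-p_2})/p_2\le1$. Each visit now has an independent Poisson($p_2$) number of copies. Send each copy to sample $i$ with probability $\lambda_i/p_2$, and apply the splitting property of Poisson variables. □

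Form $G\subseteq X$ by keeping each bin with probability $1/2$, and let $g=|G|$. Put $U_v=G\cap V_v$, and call $1-|U_v|/g$ the *deficiency* of $v$. The target has deficiency zero. A *$w$-sample* is a sample of rate $w/g$ restricted to $G$. For a user of deficiency $b$, its size is Poisson with mean $(1-b)w$.

Let $\delta$ be the allowed error probability and $\varepsilon=\delta/10$. Fix a positive multiple $A$ of 4 with $e^{-A/16}+2^{-A/4}\le\varepsilon^2$, and put $K=Ak$. Let $\mu$ be the law of a $K$-sample from the target. The attacker knows $\mu$, because $U_u=G$.

A *cover of length $d$* is a sequence of $d$ subsets of $G$. It *catches* a sample if one of its sets contains every bin of that sample. It is *admissible* if it catches a sample of law $\mu$ with probability at most $\varepsilon$. A sequence of empty sets is admissible, since $e^{-K}\le\varepsilon$.

In a *trial of length $d$*, each participating account presents an unused $K$-sample. We draw an admissible cover $H$ of length $d$ with probability proportional to $2^{-f(H)}$, where $f(H)$ is the number of presented samples that $H$ does not catch. The accounts that are not caught *pass*.

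Define
$$\Lambda_i=\Big(\frac34\Big)^i\,2K\ln\frac{eg}{2K},\qquad \Lambda^*=K\beta+24\ln g,$$
and let $R$ be the least $i\ge0$ with $\Lambda_i\le\Lambda^*$. For $i<R$, put
$$b_i=\frac{\Lambda_i}{8K},\qquad w_i=\frac{16\Lambda_i}{b_i^2}=\frac{1024K^2}{\Lambda_i},\qquad d_i=\lceil e^{\Lambda_i/2}\rceil .$$

**Algorithm 1: Linking by learning the crowd**

*Require:* $X$, the accounts $\{Y_v\}$, and $k,\beta,p_2,\delta$.

1. Draw $G$. For each account, generate $2R+1$ $K$-samples, one $w_i$-sample for each $i<R$, and a *final sample* of rate $p_2/2$.
2. Each account presents one $K$-sample. Keep the account if the support of this sample has at most $2K$ bins and differs from every other presented support. Call the resulting list $\mathcal L_0$.
3. For $i=0,\dots,R-1$:
   - (a) If $b_i<1$, discard the accounts of $\mathcal L_i$ whose $w_i$-sample has size less than $(1-b_i/2)w_i$.
   - (b) Run $2R$ trials of length $d_i$. Each remaining account takes part until it passes or has no unused $K$-sample. Let $\mathcal L_{i+1}$ consist of those that pass.
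4. Return the account of $\mathcal L_R$ whose final sample has the most elements in $X$, counted with multiplicity.

The algorithm gives up if $g<2K$, if the rates in Step 1 sum to more than $p_2$, or if a list is empty. Its *fast version* sets $R=0$ and so skips Step 3.

### 4.2 Relation to Private Learning

A trial learns the crowd from samples among which the target is hidden. The cover must catch most of the crowd without being fitted to her sample. The exponential mechanism provides both properties.

Call $G$ *good* if a sample of law $\mu$ has non-identifying support with probability at most $\varepsilon$.

LEMMA 2. *Fix $G$, and let at most $L$ accounts enter a trial of length $d$ with independent $K$-samples.*

*(i) If the target takes part, she is caught with probability at most $2\varepsilon$.*

*(ii) If $G$ is good and all participants have deficiency at most $b$, the expected number that pass is at most $e^{Kb}L/d+dg+1$.*

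PROOF. Given the samples, let $P$ be the law of the chosen cover. Let $P_0$ be the law obtained by leaving out the target's sample. Her sample multiplies each weight by $1$ or $1/2$, so $P(H)\le2P_0(H)$. The law $P_0$ is independent of her sample and is supported on admissible covers. This proves (i).

For (ii), let $Z=\sum_H2^{-f(H)}$. The entropy of $P$ in bits is $\mathbb E_Pf+\log_2Z$. It is at most $dg$, as there are at most $2^{dg}$ covers. Since $Z\ge2^{-\min f}$,
$$\mathbb E_Pf\le\min_Hf(H)+dg .$$

It remains to exhibit a cover with small $f$. Let $I$ be the set of participants other than the target. We may assume that it is nonempty. Choose $v_1,\dots,v_d$ independently and uniformly from $I$, and put $H^*=(U_{v_1},\dots,U_{v_d})$. This cover is admissible because $G$ is good.

For a sample $T$, let $c(T)$ count the $v\in I$ whose set $U_v$ contains its support. Then $H^*$ fails to catch $T$ with probability $(1-c(T)/|I|)^d$. The law of a sample from $v$ is $\mu$ conditioned on avoiding $G\setminus U_v$, an event of probability at least $e^{-Kb}$. Hence the expected number of members of $I$ that $H^*$ does not catch is at most
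$$e^{Kb}\,\mathbb E_\mu\big[c(T)(1-c(T)/|I|)^d\big]\le e^{Kb}|I|/d .$$
The target contributes at most one more. □

### 4.3 Proof of Correctness

THEOREM 1. *For every $\delta\in(0,1)$ there is a constant $C$ such that the following hold in every population whose target is $k$-unique and $\beta$-separated.*

*(a) Algorithm 1 returns the target's account with probability at least $1-\delta$ if*
$$m\ge C\Big(\frac k\beta+\frac{\ell}{\beta^2}+k\ln\ell\Big).$$

*(b) The fast version does so if $m\ge Ck\ell/\beta^2$.*

The fast version only splits, sorts and counts records, so it runs in nearly linear time. The full version enumerates covers and is not efficient.

We use standard Chernoff bounds. A binomial or Poisson variable of mean $w$ is at most $w/2$ with probability at most $e^{-w/8}$, and at least $2w$ with probability at most $e^{-w/3}$. Also, if $0<b\le1$ and $Z,Z'$ are Poisson with means $w$ and at most $(1-b)w$, then
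$$P[Z\le(1-b/2)w]\le e^{-wb^2/8},\qquad P[Z'\ge(1-b/2)w]\le e^{-wb^2/8}.\tag{1}$$

We first transfer uniqueness from $V$ to $G$.

LEMMA 3. *If the target is $k$-unique, then conditionally on any value $g\ge K$, the set $G$ is good with probability at least $1-\varepsilon$.*

PROOF. A uniform subset of $V$ of any size $t\ge K/4$ can be generated by taking the union of $A/4$ independent uniform $k$-subsets and adding random bins. It is non-identifying only if all those $k$-subsets are, which has probability at most $2^{-A/4}$.

Given $g$, the set $G$ is a uniform $g$-subset of $V$. After averaging over $G$, the support of a sample of law $\mu$ is therefore uniform given its size. That size is binomial with mean $g(1-e^{-K/g})\ge K/2$. The support is thus non-identifying with probability at most $e^{-K/16}+2^{-A/4}\le\varepsilon^2$. Markov's inequality completes the proof. □

PROOF OF THEOREM 1. We start with (a). Except with probability $3e^{-M/16}$,
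$$M/4\le g\le M\quad\text{and}\quad|X|\le2M .$$
Condition on a good $G$ whose size lies in this range. For large $C$ we have $g\ge m/4\ge2K$.

*The samples can be generated.* Put $y=m/k$. Then $eg/(2K)\le y/p_2$, and so
$$\Lambda_0\le2K\ln(y/p_2)\le2Ky\ell,\qquad R\le1+4\ln(2y\ell/\beta).$$
The $w_i$ grow geometrically, and $\Lambda_i>K\beta$ for $i<R$. Hence $\sum_iw_i\le4096K/\beta$. Since $y\ge C(1/\beta+\ln\ell)$, a large $C$ ensures
$$K(2R+1)+\sum_iw_i\le m/8\le p_2g/2 .$$
Lemma 1 therefore applies. This inequality also gives $R\le g$.

*The first list.* Accounts in $\mathcal L_0$ have distinct supports of size at most $2K$. Thus
$$|\mathcal L_0|\le\big(eg/(2K)\big)^{2K}=e^{\Lambda_0}.$$
The target is excluded only if her support is non-identifying or has more than $2K$ bins. This has probability at most $\varepsilon+e^{-K/3}\le2\varepsilon$.

*The lists shrink.* Fix $i<R$, and suppose that $|\mathcal L_i|\le L:=e^{\Lambda_i}$. Note that $L\ge g^{24}$. By (1), except with probability $Le^{-2\Lambda_i}\le g^{-3}$, Step 3(a) does not discard the target and leaves only accounts of deficiency at most $b_i$. If $b_i\ge1$, this holds trivially.

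The participants in each trial are determined by the past, and their unused samples are independent of it. By Lemma 2(ii), the expected number that pass one trial is at most
$$L^{1/8}\cdot L/d_i+d_ig+1\le4L^{5/8}.$$
Markov's inequality gives
$$P\big[|\mathcal L_{i+1}|>L^{3/4}\big]\le8RL^{-1/8}\le8Rg^{-3}.$$
Summed over $i$, the failure probabilities in this part total at most $R(8R+1)g^{-3}\le9/g$. Outside these events, $|\mathcal L_R|\le e^{\Lambda^*}$.

*The target survives the trials.* Suppose $R\ge1$. She takes part in at most $2R$ trials in all. By Lemma 2(i), she is caught at most $4\varepsilon R$ times in expectation. She is lost in Step 3(b) only if she uses all $2R$ samples with fewer than $R$ passes, and hence is caught more than $R$ times. This has probability at most $4\varepsilon$.

*The final count.* Given $G$, the set $X$ is independent of Steps 2 and 3. The bins of $V$ belong to $X$ independently, each with conditional probability at least $p_1/2$. Each wrong account $v\in\mathcal L_R$ therefore satisfies $|X\setminus V_v|\ge\beta M/4$, except with probability $e^{-\beta M/16}$. When $|X|\le2M$, such a user misses at least a fraction $\beta/8$ of $X$.

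Now apply (1) to the final samples, with $w=p_2|X|/2\ge m/8$ and $b=\beta/8$. A union bound shows that this stage fails with probability at most
$$2\exp\big(\Lambda^*-m\beta^2/4096\big).\tag{2}$$
Put $y'=m\beta^2$, so that $y'\ge C(k\beta+\ell)$. We have $\ln g\le\ln M\le\ln y'+2\ell$, whence
$$\Lambda^*\le Ak\beta+24\ln y'+48\ell .$$
So (2) is at most $\varepsilon$ for large $C$. Including Lemma 3, the total failure probability is at most $8\varepsilon+3e^{-M/16}+36/M\le\delta$.

For (b), the budget, the first list and the final count are handled in the same way, with $\Lambda_0$ in place of $\Lambda^*$ in (2). Put $y''=m\beta^2/k\ge C\ell$. Then $\Lambda_0\le2Ak(\ln y''+2\ell)$, so (2) is again at most $\varepsilon$ for large $C$. □

## 5. COMPARISON AND HARD CASES

We first show that additive scores do not enjoy the guarantee of Theorem 1. We then describe the populations responsible for its three terms.

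### 5.1 Prior Algorithms

The method of [12] weighs a pair of accounts by summing a score $\ln\phi(a_1,a_2)$ over bins. Here $a_1,a_2$ are the two record counts, and $\phi$ is their likelihood ratio under Poisson($\lambda$) visits. For counts in $\{0,1\}$ and $p_1,p_2<1$,
$$\ln\phi(a_1,a_2)=c_0+c_1a_1+c_2a_2+a_1a_2\ln\Big(1+\frac1{\lambda(1-p_1)(1-p_2)}\Big)$$
for some constants $c_0,c_1,c_2$. The first three terms have the same total in every perfect matching. When all bins have the same $\lambda$, the most likely matching therefore maximizes the total number of common records.

Take disjoint sets $H_1,\dots,H_q,W_1,\dots,W_q$ of $N/2$ bins each, representing homes and workplaces. For each pair $(a,b)$, let one user visit $H_a\cup W_b$. All $n=q^2$ users are $2$-unique and $1/2$-separated, and all bins are equally popular.

PROPOSITION 1. *Fix $N$ and $p_1=p_2=p\le1/4$. As $q\to\infty$, a perfect matching that maximizes the number of common records correctly links an expected fraction at most $8/\sqrt{pN}+o(1)$ of these users.*

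PROOF. Among the $q$ users of one home, the home records in either domain are independent draws from the same finite distribution. By the law of large numbers, all but an expected $o(q)$ of their accounts can be paired so that the home records agree. The optimum thus has expected value at least $n(pN/2-o(1))$.

For a user $v$, consider her numbers of domain-1 home records, of domain-1 work records, and of coincidences. Let $\xi_v$ be the sum of their absolute deviations from their means. Then $\mathbb E\xi_v\le2\sqrt{pN}$.

Distinct users share at most a home or a workplace. So a wrong link at $v$ has at most $pN/2+\xi_v$ common records, while the right link has at most $pN/4+\xi_v$. If $\rho$ is the expected fraction of right links, then
$$pN/2-o(1)\le pN/2-\rho\,pN/4+2\sqrt{pN},$$
which gives the claim. □

This population lies outside the Poisson model, so the proposition does not contradict [12]. By Theorem 1(b), our fast algorithm links an expected 99% of its users, for every $q$, once $p^2N$ exceeds a constant times $\ln(1/p)$.

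### 5.2 Populations in Which Everyone Is Unique

The term $k/\beta$ arises from about $e^{\beta k/2}$ users, each of whom skips a random part of a common itinerary. The term $\ell/\beta^2$ arises from about $1/p_2$ users who share most of their visits and make the rest alone. That group is too small for the records to reveal which bins are shared.

THEOREM 2. *For every $\delta\in(0,1)$ there are $c,p_0>0$ with the following property. Let $p_1\le p_2\le p_0$ and $1/k\le\beta\le1/8$. For every algorithm that receives all accounts of both domains, there is a population in which every user is $k$-unique, is $\beta$-separated and has at least*
$$c\Big(\frac k\beta+\frac{\ln(1/p_2)}{\beta^2}\Big)$$
*expected coincidences, while the expected fraction of users linked correctly is at most $\delta$.*

If also $p_2\le\beta$, then $\ell=\Theta(\ln(1/p_2))$. In this range, Theorem 1(a) is optimal up to a constant whenever its third term does not dominate. This includes all cases with $k\le\ell/\ln\ell$ or $\beta\le1/\ln\ell$.

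### 5.3 A Crowd That Hides Its Own Structure

The factor $\ln\ell$ comes from the number of rounds in Algorithm 1, and one might take it for an artifact. However, a crowd can be arranged in layers, so that each layer conceals the accounts from which the next one could be learned.

THEOREM 3. *There are $c,p_0>0$ with the following property. Let $p_1=1$, $p_2\le p_0$, $\beta=1/4$ and $k\ge28$. For every algorithm for the problem of Section 3.1, there is a population whose target is $k$-unique and $\beta$-separated, with*
$$m\ge c\,k\,\frac{\ln\ell}{\ln\ln\ell},$$
*on which the algorithm succeeds with probability at most $3e^{-m/6}$.*

Taking $k\ge\ell$ and $p_2\to0$ rules out a general bound $O(k+\ell)$, even for an attacker who knows the target's whole trajectory. Theorems 2 and 3 are proved in the appendix.

## 6. CONCLUSION

Under independent sporadic recording, a user whose visits are unique can be linked across domains without any mobility model. The size of the crowd protects her only through its effect on $k$ and $\beta$. In the sparse range of Section 5.2, and when the third term does not dominate, the worst-case cost is $\Theta(k/\beta+\ln(1/p_2)/\beta^2)$ coincidences.

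Several questions remain open. Our bounds on the third term differ by a factor $\ln\ln\ell$, and we do not know whether that term is needed when $p_1$ is small or when all users are unique. We also do not know whether the bound of Theorem 1(a) can be attained in polynomial time, or when recording rates are unknown and differ between users.

## 8. APPENDIX

Both proofs use the following bound on Kullback–Leibler divergence, which follows from $\ln(1+x)\le x$:
$$D\big(\mathrm{Poi}(\nu+\nu')\,\|\,\mathrm{Poi}(\nu)\big)=(\nu+\nu')\ln(1+\nu'/\nu)-\nu'\le\nu'^2/\nu .\tag{3}$$

### 8.1 Proof of Theorem 2

Consider a random population of $n$ users whose domain-2 accounts are shuffled by a uniform permutation $\sigma$. Let $P_\sigma$ be the law of the data given $\sigma$. Suppose that some law $Q$ satisfies $D(P_\sigma\|Q)\le n\Delta$ for all $\sigma$.

Let $F$ be the number of correct links. If the data were drawn from $Q$ independently of $\sigma$, we would have
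$$\mathbb E\binom Fi\le\binom ni\frac{(n-i)!}{n!}=\frac1{i!},\qquad\text{so}\qquad \mathbb E\,n^F=\sum_i(n-1)^i\,\mathbb E\binom Fi\le e^{n}.$$
The variational inequality $\mathbb E_Ph\le D(P\|P')+\ln\mathbb E_{P'}e^h$, with $h=F\ln n$, then shows that under the true law
$$\mathbb E[F/n]\le(\Delta+1)/\ln n .\tag{4}$$

Set
$$n=\big\lfloor\max(1/p_2,\;e^{\beta k/2})\big\rfloor,\qquad m_0=\frac{\delta\ln n}{4000\beta^2},\qquad N_0=\frac{m_0}{p_1p_2}.$$
For small $p_0$, we have
$$\ln n\ge\frac{\beta k+\ln(1/p_2)}4,\qquad \ln n\ge\frac4\delta,\qquad \beta N_0\ge100\ln n .$$
In particular, $N_0\ge k$.

Call a population *valid* if every user is $k$-unique, is $\beta$-separated and has at least $N_0$ visits. We construct a random population that is valid with probability at least $1/2$ and has $\Delta\le1000\beta^2m_0$. By (4), some valid population then has $\mathbb E[F/n]\le\delta/2+2/\ln n\le\delta$, which proves the theorem.

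*Case 1: $n=\lfloor1/p_2\rfloor$.* Create a Poisson($2N_0$) number of bins visited by everyone. For each user, independently create a Poisson($16\beta N_0$) number of bins visited by her alone. Number all bins in uniformly random order.

With probability at least $1/2$, there are between $N_0$ and $4N_0$ common bins, and every user has at least $8\beta N_0$ private bins. Private bins then form at least a fraction $2\beta/(1+2\beta)\ge\beta$ of each user's visits. Since $(1-\beta)^k\le1/e$, the population is valid.

The *pattern* of a bin is the set of accounts that record it. Given $\sigma$, the numbers of bins with each pattern, including the empty one, are independent Poisson variables. The data can be generated from these numbers without knowing $\sigma$, so it suffices to bound their divergence.

Only the patterns consisting of one account $i$ of domain 1 and one account $j$ of domain 2 have means that depend on $\sigma$. These means are $\nu+\nu'\mathbf 1[\sigma(i)=j]$, where
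$$\nu=2m_0\big((1-p_1)(1-p_2)\big)^{n-1}\ge2m_0e^{-2},\qquad\nu'=16\beta m_0 .$$
Define $Q$ by setting all these means to $\nu$. By (3), we may take $\Delta=128e^2\beta^2m_0\le1000\beta^2m_0$.

*Case 2: $n=\lfloor e^{\beta k/2}\rfloor$.* Take $B=\lceil4N_0\rceil$ bins. Each user visits each bin independently with probability $\alpha=1-4\beta\ge1/2$.

Except with probability $ne^{-B/16}+n^2e^{-\beta B/4}$, every user has at least $B/4$ visits and $|V_v\setminus V_{v'}|\ge\beta B$ for all $v\ne v'$. Given one user's visits, the expected fraction of her $k$-subsets that are non-identifying is at most $n\alpha^k$. By Markov's inequality, uniqueness fails for some user with probability at most $2n^2e^{-4\beta k}\le2n^{-6}$. The population is therefore valid with probability at least $1/2$.

Let $Q$ make all $2n$ accounts independent, with their true marginals. For one user and one bin, the divergence is at most the $\chi^2$-divergence of the two record indicators from independence. For binary variables, this equals their squared correlation, which is
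$$\frac{p_1p_2(1-\alpha)^2}{(1-\alpha p_1)(1-\alpha p_2)}\le64p_1p_2\beta^2 .$$
Summing over $B\le5N_0$ bins, we may take $\Delta=320\beta^2m_0$. □

### 8.2 Proof of Theorem 3

Write $p=p_2$ and $t=\lfloor k/28\rfloor$. Let $s$ be the largest integer with $(8s)^s\le\log_2(1/(4p))$. For small $p_0$, we have $s\ge3$ and $s=\Omega(\ln\ell/\ln\ln\ell)$. Put
$$x_r=(8s)^{s-r+1}\qquad(1\le r\le s).$$
Since $2^{x_1}\le1/(4p)$, there is a multiple $z$ of $2^{x_1}$ with $st/4\le pz\le st/2$. The integers $z_r=z2^{-x_r}$ are all at least $st$.

*The population.* The target visits $W\cup Z$, where $W$ and $Z$ are fixed disjoint sets of $z$ bins each. Thus $m=2pz\in[st/2,\,st]$, which has the required order. Also $2z\ge k$ for small $p_0$.

The other users form $s$ independent layers. For layer $r$, put
$$F_r=2^{6tx_r},\qquad n_r=2^{(r+1)tx_r}.$$
Draw $F_r$ independent uniform $z_r$-subsets $E$ of $Z$. For each of them, create a Poisson($n_r/F_r$) number of users who visit $W\cup E$.

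In every outcome, the target is $1/4$-separated. She is also $k$-unique. Indeed, by Chebyshev's inequality, a random $k$-subset of her visits has fewer than $k/4$ bins in $Z$ with probability at most $4/k\le1/7$. Otherwise it has at least $7t$ bins in $Z$, and is non-identifying with probability at most $\sum_rF_r2^{-7tx_r}<1/4$.

*Traces.* The set $X=W\cup Z$ is fixed. Records in $W$ have the same law for every account and are independent of everything else. So only the *trace* of an account, meaning its set of records in $Z$, carries information.

Given the sets $E$, the traces of layer $r$ form a Poisson process on the subsets of $Z$. The expected number of traces of size $j$ is $a_r(j)=n_rP[\mathrm{Bin}(z_r,p)=j]$. For $1\le j\le rt$,
$$P[\mathrm{Bin}(z_r,p)=j]\ge(pz_r/j)^j(1-p)^{z}\ge2^{-jx_r-3st}.$$
As $x_r\ge8s$, it follows that
$$a_r(j)\ge2^{tx_r/2}\qquad(1\le j\le rt).\tag{5}$$

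Call a nonempty trace of layer $r$ *short* if its size is at most $(r-1)t$, and *long* otherwise. Since $P[\mathrm{Bin}(z_r,p)=j]\le2^{-jx_r}(pz)^j/j!$, the expected number $\tau_r$ of long traces satisfies
$$\tau_r\le2^{2tx_r}e^{pz}\le2^{5tx_r/2}.\tag{6}$$

*Replacing the layers.* The *ideal* layer $r$ is the Poisson process that gives each $j$-subset of $Z$ intensity $a_r(j)/\binom zj$. We replace the layers by independent ideal ones, in the order $r=1,\dots,s$. At each step, we bound the change in total variation of the multiset of all traces. Empty traces already have the ideal law.

Suppose that the layers before $r$ are ideal, and condition on the sets $E$ of layer $r$. Its short and long traces are then independent. We first replace the short ones, which exist only for $r\ge2$.

Their intensity at any $j$-set is at most $a_r(j)/\binom{z_r}j$, and it sums to $a_r(j)$ over all $j$-sets. The same two facts hold for the ideal short traces. By (5), the ideal layer $r-1$ already puts intensity at least $2^{tx_{r-1}/2}/\binom zj$ on each of these sets. Moreover, $\binom zj/\binom{z_r}j\le(e2^{x_r})^j$. By (3), adding either version of the short traces to the ideal layer $r-1$ produces a divergence of at most
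$$\sum_{j=1}^{(r-1)t}a_r(j)^2\,(e2^{x_r})^j\,2^{-tx_{r-1}/2}\;\le\; n_r^2\,2^{(r-1)t(x_r+2)}\,2^{-4stx_r}\;\le\;2^{-tx_r}.$$
The last step uses $r\le s$, $s\ge3$ and $x_r\ge8s$. Two applications of Pinsker's inequality show that the replacement costs at most $2\cdot2^{-tx_r/2}$ in total variation.

The sets $E$ now influence only the long traces. Each of the $F_r$ sets produces a Poisson($\tau_r/F_r$) number of them. By (6), some set produces two with probability at most $\tau_r^2/F_r\le2^{-tx_r}$. If none does, averaging over the sets makes the long traces independent and uniform given their sizes, as in the ideal layer.

Each layer thus costs at most $3\cdot2^{-tx_r/2}$, and all the replacements together cost at most $3s\,2^{-4st}$.

*The ideal population.* The size $j$ of the target's trace is binomial with mean $m/2$. It lies in $[1,st]$ except with probability $2e^{-m/6}$. For such $j$, inequality (5) with $r=s$ shows that the number $J$ of other traces of size $j$ is Poisson with mean at least $2^{4st}$.

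These traces and the target's are independent uniform $j$-sets. Even an algorithm that is told $j$ succeeds with probability at most $\mathbb E[1/(J+1)]\le2^{-4st}$.

On the random population we constructed, the success probability is therefore at most
$$2e^{-m/6}+(3s+1)2^{-4st}\le3e^{-m/6},$$
where we used $m\le st$. By averaging, the same bound holds for some fixed population. □
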